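\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\braket}[2]{\langle #1 | #2 \rangle}
\newcommand{\ketbra}[1]{| #1 \rangle \langle #1 |}

\begin{document}

\title{Predicting typical quantum data is low-degree hard\\ below a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finding the smallest quantum model for a table of measured probabilities is \emph{NP}-hard, but the known hard tables are assembled from combinatorial gadgets. Is there an obstacle for typical data as well, and does it prevent prediction? We consider $n$ unknown Haar-random pure states and $n$ unknown Haar-random rank-one yes/no measurements in a large dimension $d$. Each state is measured in about $k\le n/2$ randomly chosen settings. For exact probabilities we show that prediction is impossible when $k\ll d$, and that every smallest model of the data predicts almost all of the table when $k\gg d$. Low-degree methods need quadratically more data. Fix $\eta>0$ and let $n\ge d^{2+\eta}$. If $k\le d^2$, then no predictor that is a sum of arbitrary functions of $d^{\,\eta/1000}$ entries each is asymptotically better than a constant guess. If $k\ge(1+\eta)d^2$, a polynomial-time algorithm is better. With $T\ge\eta d$ repetitions per setting, the threshold moves to $d^2(1+d/T)$. The lower bound is unconditional for this class of predictors; its extension to all efficient algorithms remains a conjecture.
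\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a laboratory can run $n$ preparations $x$ and $n$ yes/no measurements $y$, none of which has been calibrated. Let $p_{xy}$ be the probability of the answer `yes'. Only the pairs in a set $\Omega\subseteq[n]\times[n]$ have been measured, and we would like to predict the others. A natural approach is to find states $\rho_x$ and effects $0\preceq E_y\preceq I$ of the least possible dimension with
\[
 \tr(\rho_xE_y)=p_{xy}\qquad\text{for all }(x,y)\in\Omega,
\]
and to apply Born's rule outside $\Omega$. Stark~\cite{stark} named this problem \emph{MinDim} and proved that it is \emph{NP}-hard for measurements with three outcomes. He asked which classes of data allow efficient inference, and how their physical relevance trades off against their hardness.

Worst-case hardness leaves two possibilities open. The hard tables might be exceptional. It might also be easy to predict without ever finding a small model. We examine both possibilities in the simplest experiment that has no special structure.

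In the \emph{random experiment}, $\psi_1,\dots,\psi_n$ and $\varphi_1,\dots,\varphi_n$ are independent Haar-random unit vectors in $\CC^d$, and
\[
 p_{xy}=|\braket{\psi_x}{\varphi_y}|^2 .
\]
Each pair belongs to $\Omega$ independently with probability $k/n$. For every pair in $\Omega$ we see the frequency of `yes' in $T$ repetitions. The value $T=\infty$ stands for exact probabilities, which is the setting of~\cite{stark}. The \emph{risk} of a predictor is its mean squared error on an unmeasured entry, divided by the variance of that entry. Thus the constant guess $1/d$ has risk $1$.

A predictor has \emph{degree} at most $D$ if it is a sum of functions, each of which depends on at most $D$ entries of the partial table. The functions are arbitrary, and so is their number. This is the coordinate degree of~\cite{hopkins,kunisky}. It allows any entrywise preprocessing followed by any polynomial of degree $D$. Examples are $D$ steps of power iteration, or order $\log D$ steps of gradient descent on a fixed polynomial loss from a random start. Lower bounds on the degree are a standard form of evidence for average-case hardness~\cite{wein}. Put
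\[
 k_c=d^2\Bigl(1+\frac dT\Bigr).
\]
Our main result is the following.

\begin{theorem}\label{thm:hard}
Fix $\eta\in(0,1)$, and let $d$ be sufficiently large. Consider the random experiment with $T\ge\eta d$ and $k\le n/2$. Assume that
\[
 \text{\emph{(a)}}\quad k\le k_c\ \text{ and }\ n\ge d^{2+\eta},
 \qquad\text{or}\qquad
 \text{\emph{(b)}}\quad k\le d^{2-\eta}.
\]
Then every predictor of degree at most $d^{\,\eta/1000}$ has risk at least $1-d^{-\eta/5}$.
\end{theorem}

The threshold in (a) is exact, including its leading constant.

\begin{theorem}\label{thm:easy}
Fix $\eta\in(0,1)$. Consider the random experiment with $n\ge d^{2+\eta}$ and $k\ge(1+\eta)k_c$. There is a randomized predictor of degree $O(\eta^{-1}\log n)$, computable with $n^{O(1/\eta)}$ arithmetic operations, whose risk is at most
\[
 1-(1-k_c/k)^2+o(1)\qquad(d\to\infty).
\]
\end{theorem}

The failure in Theorem~\ref{thm:hard} is not caused by a lack of information. Call a model \emph{$\varepsilon$-accurate} at $(x,y)$ if $|\tr(\rho_xE_y)-p_{xy}|\le\varepsilon p_{xy}$. A model of dimension $m$ has about $m^2$ parameters per state, so one might expect it to overfit until $k$ is of order $m^2$. In fact order $m$ suffices, for any table and even for mixed states and effects.

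\begin{theorem}\label{thm:occam}
There is an absolute constant $C$ with the following property. Let $p\in[0,1]^{n\times n}$ be arbitrary, let $0<\varepsilon\le1/5$, and sample $\Omega$ as above with $k\ge C\varepsilon^{-7}m$. With probability at least $1-\varepsilon$, every model of dimension at most $m$ that is $\varepsilon$-accurate on all but a fraction $\varepsilon$ of $\Omega$ is $5\varepsilon$-accurate on all but a fraction $5\varepsilon$ of the whole table.
\end{theorem}

We say that a procedure \emph{fits the data in dimension $m$} if, with probability $1-o(1)$, it returns a model of dimension at most $m$ that is $o(1)$-accurate on all but a fraction $o(1)$ of $\Omega$.

\begin{corollary}\label{cor:info}
Consider the random experiment with $k\le n/2$ and $d\to\infty$.
\begin{enumerate}
\item[(i)] Any procedure that fits the data in dimension $o(k)$ gives, after truncation of large predictions, a predictor of risk $o(1)$. If $T=\infty$ and $k/d\to\infty$, then solving MinDim is such a procedure.
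\item[(ii)] If $k/d\to0$, then every predictor has risk $1-o(1)$.
\end{enumerate}
\end{corollary}

For a concrete case take $n=d^3$, $k=d^2$ and exact probabilities. A model of dimension $d$ exists. Every fitting model of dimension $o(d^2)$ predicts almost the whole table, whereas low-degree predictors explain a vanishing part of the variance. Hence one of two things is true. Either some efficient algorithm outperforms all predictors of degree $d^{\,c}$ on this problem, for a constant $c>0$, or no efficient algorithm finds, with probability $1-o(1)$, a model whose dimension is within a factor $o(d)$ of optimal. We conjecture the second alternative but do not prove it. Low-degree bounds can be circumvented in some noiseless problems with algebraic structure~\cite{zadik}. Dimension $O(k)$ is easy to reach by plain interpolation (Lemma~\ref{lem:interp}), so under the conjecture interpolation is optimal here up to a constant factor.

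For exact probabilities all of this carries over to the two-party problem \emph{MinDim}$^{(AB)}$ of~\cite{stark}. If two parties test a maximally entangled state against $\bar\psi_x$ and $\varphi_y$, both see `yes' with probability $p_{xy}/d$, and the marginals are constant. Theorem~\ref{thm:occam} applies with $m$ the local dimension; see section~\ref{sec:occam}.

Since~\cite{stark}, worst-case hardness has been proved for positive semidefinite rank~\cite{shitov} and strengthened for matrix completion with errors~\cite{chawin,fei}; see~\cite{review} for the prepare-and-measure setting in general. These results do not address typical data. If the random measurements are \emph{known}, order $d$ of them suffice for efficient recovery of a pure state~\cite{candesli}. So the gap between $d$ and $d^2$ is caused by the missing calibration. Existing guarantees without calibration assume informational completeness~\cite{starkgram}, a sparse calibration error~\cite{roth}, a good initial guess~\cite{soh}, or at least order $d^2$ observed quadratic forms per sample~\cite{chen}. Since $p$ has rank at most $d^2$, matrix completion~\cite{kmo} already suggests the order of magnitude in Theorem~\ref{thm:easy}.

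Our proofs use several existing ideas. Low-degree lower bounds for estimation were introduced by Schramm and Wein~\cite{schramm}, and Sohn and Wein~\cite{sohn} obtained sharp thresholds from dual certificates. Those works concern polynomials in Gaussian or binary observations. Bangachev and Bresler~\cite{bangachev} treat detection in random geometric graphs. The ingredients that we believe to be new are a certificate built from exact posterior means, which needs no noise in the observed values, and its estimation by a genus expansion in the spirit of~\cite{thooft}. Theorem~\ref{thm:easy} applies the self-avoiding walk method of Hopkins and Steurer~\cite{hs}. Theorem~\ref{thm:occam} combines the counting of sign patterns in~\cite{srebro} with Gaussian sketching; a different sketch of quantum models appears in~\cite{starkharrow}.

Sections~\ref{sec:notation} and~\ref{sec:problem} fix the notation and the problem, and section~\ref{sec:sketch} outlines the main argument. Theorems~\ref{thm:hard}, \ref{thm:easy} and~\ref{thm:occam} are proved in sections~\ref{sec:hard}, \ref{sec:easy} and~\ref{sec:occam}. Section~\ref{sec:conclusions} lists open questions.

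\section{Notation}\label{sec:notation}

We regard the preparations and measurements as the $2n$ vertices of a complete bipartite graph, and the entries of the table as its edges. The vector at a vertex $a$ of either kind is written $\psi_a$. A graph is identified with its edge set, so $|H|$ is the number of edges of $H$. For random variables, $\|\cdot\|_2$ is the $L^2$ norm. For complex measures, $\|\cdot\|_1$ is the total variation norm.

For \emph{any} pair $e=\{a,b\}$ of distinct vertices put $p_e=|\braket{\psi_a}{\psi_b}|^2$. This variable has law $\mathrm{Beta}(1,d-1)$, and its standardization is
\[
 w_e=\sqrt{\tfrac{d+1}{d-1}}\,(dp_e-1).
\]
We need three classical facts.
\begin{itemize}
\item[(F1)] By unitary invariance, $p_{ab}$ is independent of the family $(\psi_c)_{c\ne a}$. Removing leaves one at a time shows that the overlaps along a forest are independent.
\item[(F2)] Let $P_0,P_1,\dots$ be the orthonormal polynomials of $\mathrm{Beta}(1,d-1)$ with $P_i(1)>0$, so that $w_e=P_1(p_e)$. The addition formula~\cite{dgs} gives
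\[
 \E\bigl[P_i(p_{ab})P_j(p_{bc})\,\big|\,\psi_a,\psi_c\bigr]=\delta_{ij}N_i^{-1/2}P_i(p_{ac}),
 \qquad N_i=\frac{2i+d-1}{d-1}\binom{i+d-2}{i}^2 .
\]
Here $N_1=d^2-1$. For $d\ge4$ and $i\ge2$ we have $N_i\ge\binom{i+d-2}{2}^2$, whence $\sum_{i\ge2}N_i^{-1}=O(d^{-3})$.
\item[(F3)] The Gram matrix $G$ of $v\le d$ independent Haar-random unit vectors has density proportional to $(\det G)^{d-v}$ on the positive definite matrices with unit diagonal. This follows by factoring the diagonal out of the complex Wishart density~\cite{goodman}.
\end{itemize}

\section{Problem formulation}\label{sec:problem}

Let $q=k/n$ and let $S_e$ be the indicator of $e\in\Omega$. We define a frequency $o_e$ for every entry, measured or not. Given the vectors, the variables $To_e$ are independent with law $\mathrm{Binomial}(T,p_e)$. If $T=\infty$, then $o_e=p_e$. The indicators are independent of the vectors and frequencies. The \emph{datum} at $e$ is $o_e$ if $S_e=1$, and a blank otherwise. The parameters $d,n,k,T$ are known.

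\begin{definition}
A \emph{predictor} assigns to each entry $e$ a function $\hat p_e$ of the data at the other entries. Its \emph{risk} is
\[
 \frac1{n^2}\sum_e\frac{\E(\hat p_e-p_e)^2}{\mathrm{Var}(p_e)} .
\]
It has \emph{degree} at most $D$ if each $\hat p_e$ is a finite sum of square-integrable functions of at most $D$ data.
\end{definition}

Lower bounds extend to randomized predictors by conditioning on the random seed. By symmetry, in Theorems~\ref{thm:hard} and~\ref{thm:easy} we may fix one entry $e_0$ and estimate $w=w_{e_0}$ by a function $f$ of the other data. The risk is then $\E(f-w)^2$.

The number of repetitions enters through
\[
 s=\frac{T}{T+d},\qquad \theta=\frac{s}{d^2-1},
\]
with $s=1$ for $T=\infty$. Note that $k_c=d^2/s$. The posterior mean of $p_e$ given $o_e$ is $(1+To_e)/(d+T)=1/d+s(o_e-1/d)$. So $\tilde w_e=\E[w_e|o_e]$ satisfies
\begin{equation}\label{eq:shots}
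 \E[\tilde w_e\,|\,p_e]=s\,w_e,\qquad \E\tilde w_e^2=\E w_e\tilde w_e=s .
\end{equation}

\section{Proof sketch}\label{sec:sketch}

For a set $\gamma$ of entries other than $e_0$, let $h_\gamma=\E[w\,|\,o_\gamma]$ be the best prediction from the frequencies $o_\gamma=(o_e)_{e\in\gamma}$. Inclusion and exclusion isolates the part of this prediction that needs all entries of a set $\beta$:
\begin{equation}\label{eq:u}
 u_\beta=\sum_{\gamma\subseteq\beta}(-1)^{|\beta\setminus\gamma|}h_\gamma .
\end{equation}
We first show that a predictor of degree $D$ explains at most a fraction $\sum_{|\beta|\le D}(q/(1-q))^{|\beta|}\|u_\beta\|_2^2$ of the variance. This step uses only the randomness of $\Omega$.

Suppose that the graph $\beta\cup\{e_0\}$ has $v$ vertices. There are about $n^{v-2}$ copies of it through $e_0$. The main task is to show that $u_\beta$ is of order $d^{-(v-2)}$, although the terms of~\eqref{eq:u} are much larger.

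By (F3), the amplitudes $\sqrt d\,\braket{\psi_a}{\psi_b}$ are independent up to a weak interaction. This interaction is a power series in $t=d^{-1/2}$ whose terms are indexed by closed walks. The data carry no information about phases. Hence a family of walks contributes to $u_\beta$ only if it crosses each pair equally often in both directions. Such a family can be glued into closed surfaces, and Euler's formula shows that it carries a factor $t^{2v-4}$. The Schwarz lemma converts this order of vanishing into a bound, so we never have to count the surfaces.

This argument loses a power of $D$ per vertex. To obtain the exact threshold we first contract each long path to one edge, using (F2). The loss is then paid only for each additional cycle of the graph, and each additional cycle also brings a small factor $q$. The dominant graphs are single cycles through $e_0$, whose weight changes by a factor of about $k/k_c$ per vertex. Summing over these same cycles gives the algorithm of Theorem~\ref{thm:easy}.

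\section{Proof of Theorem~\ref{thm:hard}}\label{sec:hard}

Throughout this section $D=\lfloor d^{\,\eta/1000}\rfloor$, and $d$ is large in terms of $\eta$. In particular $D/\log d$ is large. Since $T\ge\eta d$, we have $\theta\ge\eta/(2d^2)$. We do not optimize exponents.

\subsection{A certificate from posterior means}

\begin{lemma}\label{lem:dual}
If $f$ has degree at most $D$, then $\E(f-w)^2\ge1-\Sigma$, where
\[
 \Sigma=\sum_{|\beta|\le D}\Bigl(\frac q{1-q}\Bigr)^{|\beta|}\|u_\beta\|_2^2 .
\]
\end{lemma}

\begin{proof}
Split each summand of $f$ according to which of its entries are blank, and expand the factors $1-S_e$. This gives $f=\sum_{|\alpha|\le D}S^\alpha f_\alpha(o_\alpha)$, where $S^\alpha=\prod_{e\in\alpha}S_e$ and each $f_\alpha$ is square-integrable. Put
\[
 \chi_\beta=\prod_{e\in\beta}\frac{S_e-q}{1-q},\qquad U=\sum_{|\beta|\le D}\chi_\beta u_\beta .
\]
The expectation $\E S^\alpha\chi_\beta$ is $q^{|\alpha|}$ if $\beta\subseteq\alpha$, and zero otherwise. Also $\sum_{\beta\subseteq\alpha}u_\beta=h_\alpha$. Therefore
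\[
 \E[U S^\alpha f_\alpha]=q^{|\alpha|}\E[h_\alpha f_\alpha]=\E[w S^\alpha f_\alpha],
\]
and so $\E wf=\E Uf$. The $\chi_\beta$ are orthogonal and independent of the $u_\beta$, which gives $\E U^2=\Sigma$. Finally,
$\E(f-w)^2=1-\E U^2+\E(f-U)^2$.
\end{proof}

Call $\beta$ \emph{relevant} if $H=\beta\cup\{e_0\}$ is connected and has no vertex of degree one.

\begin{lemma}\label{lem:relevant}
If $\beta$ is not relevant, then $u_\beta=0$.
\end{lemma}

\begin{proof}
If an end of $e_0$ has degree one in $H$, then $w$ is independent of $o_\beta$ by (F1), and every $h_\gamma$ vanishes. Otherwise some $e\in\beta$ ends in a leaf of $H$, or lies in a component that does not contain $e_0$. In both cases $h_{\gamma\cup\{e\}}=h_\gamma$ for all $\gamma\subseteq\beta$, so the terms of~\eqref{eq:u} cancel in pairs.
\end{proof}

\subsection{The genus expansion}

Fix an ordered set of $v\le D+1$ vertices. Let $Z=(z_{ab})$ be a Hermitian matrix on this set with zero diagonal. For a pair $e=\{a,b\}$ with $a<b$ write $z_e=z_{ab}$. Define
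\begin{equation}\label{eq:V}
 V_t(Z)=(t^{-2}-v)\,\tr\log(I+tZ)-(t^{-2}-2)\sum_{e}\log(1-t^2|z_e|^2),
\end{equation}
where the sum runs over all pairs. Take $t=d^{-1/2}$ and $z_{ab}=\sqrt d\,\braket{\psi_a}{\psi_b}$. Applying (F3) to all $v$ vectors and to each pair shows the following: on the set where all $|z_e|\le D$, the density of $Z$ with respect to the product of its marginals is proportional to $e^{V_t(Z)}$.

We now let $t$ be complex. For a closed walk $W$, let $z_W$ be the product of the entries $z_{ab}$ over its steps $a\to b$, and let $|W|\ge2$ be its length. Expand the logarithms in~\eqref{eq:V}. The two terms of order $t^0$ are $-\frac12\tr Z^2$ and $\sum_e|z_e|^2$, and they cancel. What remains is a linear combination of monomials $t^jz_W$ with $j\in\{|W|-2,|W|\}$ and $j\ge1$. In particular,
\begin{equation}\label{eq:orders}
 j\ge|W|-2\qquad\text{and}\qquad j\ge|W|/3 .
\end{equation}
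If all $|z_e|\le D$, the Frobenius norm of $Z$ is at most $vD$. Summing the series gives $|V_t(Z)|\le10|t|(vD)^3$ whenever $|t|vD\le1/2$. Hence
\begin{equation}\label{eq:weak}
 |e^{V_t(Z)}-1|\le\tfrac1{10}\qquad\text{for }|t|\le D^{-7}.
\end{equation}

\begin{lemma}\label{lem:genus}
Let $B$ be a nonempty set of pairs with $e_0\notin B$, such that $B\cup\{e_0\}$ covers all $v$ vertices. Let $\nu$ and $\mu_e$, $e\in B$, be rotation-invariant probability measures on the disc $\{|z|\le D\}$. Let $g$ be a function of $|z_{e_0}|$ with $|g|\le2D^2$. For $\gamma\subseteq B$, let $\pi_\gamma$ be the product measure with factor $\mu_e$ for $e\in\gamma$ and factor $\nu$ for every other pair. Put
\[
 F(t)=\sum_{\gamma\subseteq B}(-1)^{|B\setminus\gamma|}
 \frac{\int g\,e^{V_t}\,d\pi_\gamma}{\int e^{V_t}\,d\pi_\gamma},
 \qquad
 \omega=\max\Bigl\{2v-4,\ \Bigl\lceil\tfrac23(|B|+1)\Bigr\rceil\Bigr\}.
\]
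Then, for $|t|\le D^{-7}$,
\[
 |F(t)|\le10D^2\,(D^7|t|)^{\omega}\prod_{e\in B}\bigl(|B|\,\|\mu_e-\nu\|_1\bigr).
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:weak}, $F$ is analytic on the disc $|t|\le D^{-7}$. By the Schwarz lemma it suffices to prove the bound without the factor $(D^7|t|)^\omega$, and to show that $F$ vanishes to order at least $\omega$ at $t=0$.

\emph{The uniform bound.} Put $\delta_e=\|\mu_e-\nu\|_1$. If some $\delta_e$ is zero, then $F=0$, so assume that all are positive. For $\zeta\in\CC^B$ consider the product measure with factors $\nu+\zeta_e(\mu_e-\nu)$ for $e\in B$ and $\nu$ elsewhere. Let $Q(\zeta)$ be the corresponding quotient of integrals. This complex measure has total mass $1$. If each $\zeta_e$ is within $1/(|B|\delta_e)$ of $[0,1]$, its total variation is at most $(1+1/|B|)^{|B|}<3$. By~\eqref{eq:weak} the denominator of $Q$ is then within $0.3$ of $1$. So $Q$ is analytic there, and $|Q|\le10D^2$. Now
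\[
 F(t)=\int_{[0,1]^B}\Bigl(\prod_{e\in B}\frac{\partial}{\partial\zeta_e}\Bigr)Q(\zeta)\,d\zeta,
\]
and Cauchy's estimate bounds the integrand by $10D^2\prod_e(|B|\delta_e)$.

\emph{The order of vanishing.} Let $\kappa_\gamma$ denote joint cumulants under $\pi_\gamma$. Near $t=0$, the quotient belonging to $\gamma$ equals $\sum_{r\ge0}\kappa_\gamma(g,V_t,\dots,V_t)/r!$, with $r$ copies of $V_t$. By multilinearity, the Taylor series of $F$ is a combination of terms
\[
 t^{j_1+\dots+j_r}\sum_{\gamma\subseteq B}(-1)^{|B\setminus\gamma|}\kappa_\gamma(g,z_{W_1},\dots,z_{W_r}),
\]
where each $(j_i,W_i)$ satisfies~\eqref{eq:orders}. Only finitely many terms belong to each power of $t$. A nonzero term has three properties.
\begin{enumerate}
\item Every pair in $B$ is crossed by some walk. Otherwise the cumulant does not depend on whether that pair is in $\gamma$. In particular $r\ge1$.
\item Some walk crosses $e_0$, and the walks cannot be split into two nonempty groups that cross disjoint sets of pairs. Otherwise the arguments of the cumulant split into two independent families.
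\item Taken together, the walks cross each pair equally often in both directions. Otherwise a rotation of that $z_e$ multiplies the cumulant by a nontrivial phase while preserving $\pi_\gamma$.
\end{enumerate}
Write $\sum_i|W_i|=2M$. These properties give $M\ge|B|+1$, so $\sum_ij_i\ge\frac23(|B|+1)$ by~\eqref{eq:orders}.

Next, regard each $W_i$ as the boundary of an oriented polygon whose corners are labelled by the vertices visited. By property 3 we can glue each side $a\to b$ to a side $b\to a$. The result is a disjoint union of closed oriented surfaces with $M$ edges and $r$ faces in total. Identified corners have equal labels. Suppose that a component has $M_c$ edges, $r_c$ faces and $v_c$ distinct labels. It has at least $v_c$ vertices and Euler characteristic at most $2$, so
\[
 v_c-2\le M_c-r_c .
\]
By property 2 the components can be ordered so that each, after the first, crosses a pair that is also crossed by an earlier one. It then contributes at most $v_c-2$ new labels. All $v$ labels occur, by properties 1 and 2. Hence $v-2\le\sum_c(v_c-2)\le M-r$. By~\eqref{eq:orders}, $\sum_ij_i\ge2M-2r\ge2v-4$.
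\end{proof}

\subsection{Contracting paths}

\begin{lemma}\label{lem:path}
Consider a path of $\ell\ge2$ entries with ends $a,b$. Let $\nu$ be the law of $p_{ab}$, and let $\mu$ be its conditional law given the frequencies on the path. Then $\E\|\mu-\nu\|_1^2\le2\theta^{\ell-1}$.
\end{lemma}

\begin{proof}
By (F1), the products $\prod_eP_{i_e}(p_e)$ over the path form an orthonormal basis for functions of its overlaps. Integrating out the interior vertices with (F2) gives
\[
 \E\bigl[P_i(p_{ab})\,\big|\,(p_e)_e\bigr]=N_i^{-(\ell-1)/2}\prod_eP_i(p_e).
\]
So $\int P_i\,d\mu=N_i^{-(\ell-1)/2}\prod_e\E[P_i(p_e)|o_e]$. The factors are independent. Their second moments equal $s$ for $i=1$, by~\eqref{eq:shots}, and are at most $1$ for all $i$. Therefore
\[
 \E\sum_{i\ge1}\Bigl(\int P_i\,d\mu\Bigr)^2
 \le\theta^{\ell-1}+\Bigl(\sum_{i\ge2}N_i^{-1}\Bigr)^{\ell-1}\le2\theta^{\ell-1}.
\]
Measures on $[0,1]$ are determined by their moments. Thus $\mu$ almost surely has a density in $L^2(\nu)$, and the sum on the left is $\|d\mu/d\nu-1\|_{L^2(\nu)}^2\ge\|\mu-\nu\|_1^2$.
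\end{proof}

Let $\beta$ be relevant with $|\beta|\le D$. The graph $H=\beta\cup\{e_0\}$ has $v$ vertices, where $4\le v\le|H|\le D+1$. A \emph{contraction} $H'$ of $H$ is obtained as follows. Choose vertex-disjoint paths in $\beta$, each of length at least two, whose interior vertices have degree two in $H$ and whose ends are not adjacent in $H$. Replace each path by one edge joining its ends. The collection of paths may be empty, and $H'$ need not be bipartite.

\begin{lemma}\label{lem:bound}
Let $H'=B\cup\{e_0\}$ be a contraction of $H$ with $v'$ vertices, where $e_0\notin B$. Put $\omega=\max\{2v'-4,\lceil\frac23|H'|\rceil\}$. Then
\[
 \|u_\beta\|_2\le10D^2\,(8D)^{|B|}\Bigl(\frac{D^7}{\sqrt d}\Bigr)^{\omega}\theta^{(v-v')/2}+d^{-10D}.
\]
\end{lemma}

\begin{proof}
For a new edge $e\in B$, let $o_e$ be the tuple of frequencies on the path it replaces. If a set $\gamma$ in~\eqref{eq:u} contains only a proper part of that path, we can remove that part leaf by leaf without changing $h_\gamma$, by (F1). The signs belonging to the proper subsets of the path add up to $-1$. Therefore
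\begin{equation}\label{eq:contracted}
 u_\beta=\sum_{\gamma\subseteq B}(-1)^{|B\setminus\gamma|}\,\E[w\,|\,o_\gamma].
\end{equation}
Let $Z$ be the matrix of amplitudes $\sqrt d\,\braket{\psi_a}{\psi_b}$, $a\neq b$, on the vertices of $H'$. Given $Z$, the observations $o_e$, $e\in B$, are independent. By unitary invariance, the conditional law of $o_e$ depends only on $|z_e|$.

Let $\bar\nu$ be the law of one amplitude, and let $\bar\mu_e$ be the law of $z_e$ given $o_e$ alone. Both are rotation-invariant. Condition them on $\{|z|\le D\}$ to obtain $\nu$ and $\mu_e$; if this disc is null for $\bar\mu_e$, set $\mu_e=\nu$. We have $\bar\nu(|z|>D)=(1-D^2/d)^{d-1}\le e^{-D^2/2}\le1/2$, and consequently
\begin{equation}\label{eq:tv}
 \|\mu_e-\nu\|_1\le4\|\bar\mu_e-\bar\nu\|_1 .
\end{equation}

Apply Lemma~\ref{lem:genus} to $H'$ with $g=w$ and $t=d^{-1/2}$, and call its quotients $Q_\gamma$. Each $Q_\gamma$ is a function of $o_\gamma$ with $|Q_\gamma|\le2D^2$. Let $A$ be the event that all entries of $Z$ have modulus at most $D$. On $A$, the joint law of $Z$ and the observations is proportional to $e^{V_t(Z)}$ times a law under which different pairs are independent. By Bayes' rule, $Q_\gamma=\E[w\,|\,o_\gamma,A]$ whenever $\PP(A\,|\,o_\gamma)>0$. It follows that
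\[
 \E[w\,|\,o_\gamma]-Q_\gamma=\E[(w-Q_\gamma)\mathbf 1_{A^c}\,|\,o_\gamma].
\]
Since $|w-Q_\gamma|\le4d$, equation~\eqref{eq:contracted} gives
\[
 \|u_\beta-F(t)\|_2\le2^D\cdot4d\cdot(D+1)e^{-D^2/4}\le d^{-10D}.
\]

It remains to take the $L^2$ norm of the bound in Lemma~\ref{lem:genus}. For an original edge use $\|\mu_e-\nu\|_1\le2$. For an edge replacing a path of length $\ell$, Lemma~\ref{lem:path} and~\eqref{eq:tv} give $\E\|\mu_e-\nu\|_1^2\le32\,\theta^{\ell-1}$. These latter factors are independent, because the paths are vertex-disjoint. The numbers $\ell-1$ add up to $v-v'$, and $|B|\le D$.
\end{proof}

\subsection{Summing over graphs}

Under (a) we have $q\le d^{-\eta/2}$. Under (b) we have $k\le k_c$, and either $q\le d^{-\eta/2}$ or $n\le d^{2-\eta/2}$. By Lemma~\ref{lem:dual}, Theorem~\ref{thm:hard} therefore follows from the next two corollaries. By Lemma~\ref{lem:relevant}, only relevant sets contribute to $\Sigma$.

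\begin{corollary}
If $q\le1/2$ and $n\le d^{2-\eta/2}$, then $\Sigma\le d^{-\eta/5}$.
\end{corollary}

\begin{proof}
Use Lemma~\ref{lem:bound} with $H'=H$. Here $4\le\omega\le2D$ and $|\beta|\le3\omega/2$, so $\|u_\beta\|_2\le(D^{10}/\sqrt d)^\omega$. A set $\beta$ with a given value of $\omega$ is specified by at most $\omega/2$ vertices outside $e_0$, together with at most $3\omega/2$ pairs among at most $D+1$ vertices. There are at most $(3n)^{\omega/2}D^{3\omega}$ choices. As $q/(1-q)\le1$,
\[
 \Sigma\le\sum_{\omega\ge4}\Bigl(\frac{D^{23}\sqrt{3n}}{d}\Bigr)^\omega\le d^{-\eta/5}.\qedhere
\]
\end{proof}

\begin{corollary}
If $q\le d^{-\eta/2}$ and $k\le k_c$, then $\Sigma\le d^{-\eta/5}$.
\end{corollary}

\begin{proof}
Put $\xi=|H|-v\ge0$. Call a vertex \emph{special} if it is an end of $e_0$ or has degree at least three. Since $\sum_a(\deg a-2)=2\xi$, at most $2\xi+2$ vertices are special. The edges of $H$ split into \emph{threads}, that is, paths or cycles with special ends and no special interior vertex. The number of threads exceeds the number of special vertices by $\xi$. One thread is $e_0$, so $\beta$ consists of at most $3\xi+1$ threads.

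In every thread of length at least four, keep the first and last edges and contract the path between them. This is a contraction with $|B|\le9\xi+3$ and $v'=|B|+1-\xi\le8\xi+4$. We have $\omega\ge2(v'-2)$ and $D^{14}/d\le D^{15}\sqrt\theta$. Lemma~\ref{lem:bound} now gives
\[
 \|u_\beta\|_2\le10D^2(8D)^{9\xi+3}D^{15(8\xi+2)}\theta^{(v-2)/2}+d^{-10D}
 \le D^{130(\xi+1)}\theta^{(v-2)/2}.
\]

The shape of $H$ is determined by the number of special vertices and by the two ends and the length of each thread. For given $\xi$ there are at most $2D(4D^3)^{3\xi+1}\le D^{10(\xi+1)}$ shapes. Each has at most $n^{v-2}$ copies through $e_0$, because connectedness determines the side of every vertex. Finally $|\beta|=(v-2)+(\xi+1)$. Hence
\[
 \Sigma\le\sum_{\xi\ge0}\Bigl(\frac{qD^{270}}{1-q}\Bigr)^{\xi+1}
 \max_{4\le v\le D+1}\Bigl(\frac{k\theta}{1-q}\Bigr)^{v-2}.
\]
The hypothesis $k\le k_c$ means $k\theta\le d^2/(d^2-1)$. Since $qD=o(1)$, the maximum is at most $2$. Also $qD^{270}\le d^{-0.23\eta}$, and the claim follows.
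\end{proof}

\section{Proof of Theorem~\ref{thm:easy}}\label{sec:easy}

Put $\lambda=(d^2-1)^{-1/2}$, so that $\theta=s\lambda^2$ and $k\theta\ge k/k_c\ge1+\eta$. Let $L$ be the least odd integer that is at least $2\log n/\log(1+\eta)$. Consider the self-avoiding paths $\Gamma$ of length $L$ between the two ends of $e_0$. None of them uses $e_0$, and their number is $N=(1-o(1))n^{L-1}$. Define
\[
 Y_\Gamma=\frac1{N(qs)^L\lambda^{L-1}}\prod_{e\in\Gamma}S_e\tilde w_e,
 \qquad f=\sum_\Gamma Y_\Gamma .
\]
By~\eqref{eq:shots} and (F2), the expectation of $f$ given the two vectors at the ends of $e_0$ is $w$. In particular $\E fw=1$.

\begin{lemma}\label{lem:second}
$\sum_{\Gamma,\Gamma'}|\E Y_\Gamma Y_{\Gamma'}|\le(1-k_c/k)^{-2}+o(1)$.
\end{lemma}

\begin{proof}
Suppose that the common vertices and edges of $\Gamma$ and $\Gamma'$ form a forest with $j$ edges and $b+1$ components. There are then $j+b+1$ common vertices. They cut each path into the $j$ common edges and $b$ other segments, and each path has $L-j-b$ vertices of its own.

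Average over the indicators, then over the frequencies on edges that are not common, and then over the vectors at vertices that are not common. By~\eqref{eq:shots} and (F2),
\[
 \E\prod_{e\in\Gamma}S_e\tilde w_e\prod_{e\in\Gamma'}S_e\tilde w_e
 =q^{2L-j}s^{2(L-j)}\lambda^{2(L-j-b)}\,\E[RR'].
\]
Here $R$ has a factor $\tilde w_e$ for each common edge, and a factor $w_e$ for the pair of ends of each other segment of $\Gamma$. The variable $R'$ is defined in the same way from $\Gamma'$. The pairs occurring in $R$ form a path, so $\E R^2=s^j$ by (F1), and likewise for $R'$. By Cauchy--Schwarz, $|\E RR'|\le s^j$.

Fix $\Gamma$. A path $\Gamma'$ is specified by its own vertices, for which there are at most $n^{L-j-b}$ choices, and by the way the common components lie in the two paths. Let $c_{j,b}$ bound the number of the latter choices. Then
\[
 \sum_{\Gamma,\Gamma'}|\E Y_\Gamma Y_{\Gamma'}|\le(1+o(1))\sum_{j,b}c_{j,b}\,(k\theta)^{-j}(n\lambda^2)^{1-b}.
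\]
If $b=0$, then $\Gamma'=\Gamma$, and the contribution is at most $n(1+\eta)^{-L}\le1/n$. If $b=1$, the components are an initial and a final piece of the paths, so we may take $c_{j,1}=j+1$. These terms add up to at most $(1-1/(k\theta))^{-2}\le(1-k_c/k)^{-2}$. If $b\ge2$, each component is specified by its length, its two positions and its direction. So we may take $c_{j,b}=(2(L+1)^3)^{b+1}$. These terms add up to $o(1)$, because $n\lambda^2\ge n^{\eta/(2+\eta)}$ and $L=O(\eta^{-1}\log n)$.
\end{proof}

Put $a=(1-k_c/k)^2$. Then $\E(af-w)^2=1-2a+a^2\E f^2\le1-a+o(1)$, which is the claimed risk.

To compute the predictor we use colour coding~\cite{ayz}. Colour the vertices independently and uniformly with $L+1$ colours. A given path receives distinct colours with probability $\tau\ge e^{-L-1}$. Let $f'$ be $\tau^{-1}$ times the sum of $Y_\Gamma$ over such paths. Dynamic programming over the current vertex and the set of used colours computes $f'$ with $2^L\mathrm{poly}(n)$ operations. Given the data, $f'$ has mean $f$. Moreover $\E f'^2=O_\eta(\tau^{-2})$ by Lemma~\ref{lem:second}. So the average over $\lceil n\tau^{-2}\rceil$ independent colourings is within $o(1)$ of $f$ in $L^2$. It has degree at most $L$ and costs $n^{O(1/\eta)}$ operations. This proves Theorem~\ref{thm:easy}.

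\section{Proof of Theorem~\ref{thm:occam}}\label{sec:occam}

We use only that the predictions of the model have the form $\hat p_{xy}=\tr(A_xB_y)$, with positive semidefinite $m\times m$ matrices $A_x,B_y$. Two-party models of local dimension $m$ also have this form, since $\tr(\rho\,E_x\otimes F_y)=\tr(A_xF_y)$ for the unnormalized conditional state $A_x$ of the second party.

\begin{lemma}\label{lem:sketch}
Let $r=\lceil6\varepsilon^{-3}\rceil$. For every such model and every nonempty $\Omega$ there are vectors $a_{xi},b_{yi}\in\CC^m$, $i\in[r]$, such that
\[
 p'_{xy}=\frac1r\sum_{i=1}^r|\braket{a_{xi}}{b_{yi}}|^2
\]
satisfies $|p'_e-\hat p_e|\le\varepsilon\hat p_e$ on all but a fraction $\varepsilon$ of $\Omega$, and on all but a fraction $\varepsilon$ of the whole table.
\end{lemma}

\begin{proof}
Take independent centred complex Gaussian vectors with covariances $A_x$ and $B_y$. Each summand has mean $\hat p_{xy}$ and second moment $2\hat p_{xy}^2+2\tr\bigl((A_xB_y)^2\bigr)\le4\hat p_{xy}^2$. By Chebyshev's inequality, a given entry is exceptional with probability at most $3/(r\varepsilon^2)\le\varepsilon/2$. The two exceptional fractions thus have expected sum at most $\varepsilon$.
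\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:occam}]
Consider the family of all sets
\[
 K=\{e:(p'_e-p_e)^2>9\varepsilon^2p_e^2\},
\]
as the vectors $a_{xi},b_{yi}$ vary, together with the set of all entries. Membership of an entry is decided by the sign of a polynomial of degree $8$ in $J=4nmr$ real variables. By Warren's theorem~\cite{warren}, $N\ge J$ such polynomials have at most $(C_1N/J)^J$ sign patterns. So the family has VC dimension $O(J)$. Symmetrization and the standard bound on Rademacher averages of VC classes~\cite[Section~8.3]{vershynin} give
\[
 \E\sup_K\bigl|\,|K\cap\Omega|-q|K|\,\bigr|\le C_2\sqrt{J\,\E|\Omega|}=C_2\sqrt{Jkn}\le\varepsilon^2kn,
\]
provided that $C$ is large enough. With probability at least $1-\varepsilon$, the supremum is at most $\varepsilon kn$. Assume this event. In particular $0<|\Omega|\le(1+\varepsilon)kn$.

Take a model as in the theorem, and let $p'$ be given by Lemma~\ref{lem:sketch}. Its set $K$ contains at most a fraction $2\varepsilon$ of $\Omega$. Hence $|K|/n^2\le2\varepsilon(1+\varepsilon)+\varepsilon\le4\varepsilon$. Outside $K$ and the exceptional set of Lemma~\ref{lem:sketch},
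\[
 \frac{1-3\varepsilon}{1+\varepsilon}\,p_e\le\hat p_e\le\frac{1+3\varepsilon}{1-\varepsilon}\,p_e .
\]
For $\varepsilon\le1/5$ this implies $5\varepsilon$-accuracy.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:info}]
(i) Apply Theorem~\ref{thm:occam} conditionally on the table, with $\varepsilon\to0$ sufficiently slowly. The expected fraction of entries at which the returned model is not $5\varepsilon$-accurate is $O(\varepsilon)$. Truncate its predictions at $\Lambda/d$, where $\Lambda=\log(1/\varepsilon)$. The error is then at most $5\varepsilon p_e+(p_e-\Lambda/d)_+$ on the accurate entries, and at most $\Lambda/d+(p_e-\Lambda/d)_+$ on the others. The mean squared error is therefore
\[
 O(\varepsilon^2+\varepsilon\Lambda^2+e^{-\Lambda/2})\,d^{-2}=o(d^{-2}).
\]
To predict $e$, run the procedure with the datum at $e$ erased. This amounts to conditioning on $e\notin\Omega$, which at most doubles the error. For the last assertion of (i), note that the true model has dimension $d$.

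(ii) Let $e_0=(x,y)$. Let $\Pi$ project onto the span of the vectors $\varphi_{y'}$ with $y'\ne y$ and $(x,y')\in\Omega$, and let $j$ be its rank. Then $\E j\le k$. Reveal $\Omega$, all vectors other than $\psi_x$, and $\phi=\Pi\psi_x$. This determines all measured probabilities other than $p_{xy}$. For $j\le d/2$ the best prediction is then $\langle\varphi_y|\sigma|\varphi_y\rangle$, where
\[
 \sigma=\ketbra{\phi}+(1-\|\phi\|^2)\,\frac{I-\Pi}{d-j}.
\]
As $\varphi_y$ is independent of $\sigma$, this prediction explains a fraction $(\tr\,\sigma^2-1/d)/(1-1/d)\le\tr\,\sigma^2\le\|\phi\|^2+2/d$ of the variance. Finally $\E\|\phi\|^2\le k/d$ and $\PP(j>d/2)\le2k/d$.
\end{proof}

A procedure that fits the data in dimension $d$ also exists for finite $T$ with $T/d\to\infty$. Indeed, Chebyshev's inequality gives $\PP(|o_e-p_e|>\varepsilon p_e)\le\varepsilon+d/(\varepsilon^3T)$. So one can search for a $d$-dimensional model that matches almost all frequencies up to a factor $1+o(1)$.

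The next lemma shows that the dimension $o(k)$ in Corollary~\ref{cor:info} is the point at which fitting stops being easy by interpolation.

\begin{lemma}\label{lem:interp}
In the random experiment with $T=\infty$ and $d\le k\le n\le d^{O(1)}$, a polynomial number of arithmetic operations finds an exact model of dimension $O(k)$, with probability $1-o(1)$.
\end{lemma}

\begin{proof}
With probability $1-o(1)$, all $p_e$ are at most $1/4$, and each $y$ is measured on at most $2k$ preparations. Choose new independent Haar-random pure states in dimension $\lceil C_3k\rceil$. Let $\Psi_y$ be the matrix whose columns are the new states measured with $y$. For a large constant $C_3$, the standard bounds on Gaussian matrices~\cite[Section~4.6]{vershynin} show that $\Psi_y$ has least singular value at least $1/2$, except with probability $e^{-\Omega(k)}$. Take a union bound over $y$. With the left inverse $\Psi_y^+$, put
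\[
 E_y=(\Psi_y^+)^\dagger\,\mathrm{diag}\bigl((p_{xy})_x\bigr)\,\Psi_y^+ .
\]
Then $0\preceq E_y\preceq I$, and $E_y$ reproduces the measured probabilities.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For random pure states and random rank-one tests, choosing the smallest quantum model is a sound way to predict: it succeeds as soon as the number of settings per state is much larger than $d$, and nothing succeeds with much fewer. For $n\ge d^{2+\eta}$, low-degree predictors start to work only at $d^2$ settings per state, even when the probabilities are exact. This is evidence that the difficulty found in~\cite{stark} extends to typical data and to prediction itself.

Several questions remain.
\begin{itemize}
\item Can the hardness of the random experiment be derived, for all polynomial-time algorithms, from a standard cryptographic assumption?
\item Our certificate uses independently missing entries. Does the lower bound hold for measurements in random bases with all $d$ outcomes recorded, or for a table with a single missing entry?
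\item What is the exact threshold when $n$ is a constant multiple of $d^2$? There our bounds no longer separate planar graphs from cycles, and we do not determine the constant.
\end{itemize}

\end{document}
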